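# Synchronization and Chaos of Skew-Reflected Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skew-reflected non-reversible Langevin dynamics (SRNLD) samples a Gibbs distribution on a convex body by multiplying both the drift and the boundary normal by $I+J$, with $J$ anti-symmetric. We ask how large $J$ can be before two copies driven by the same noise stop merging. When $J\ne0$, no weighted Euclidean norm is contracted pathwise. We prove that the copies nevertheless merge exponentially fast in mean square whenever $\|J\|<1/\sqrt3$, for every smooth log-concave target in every dimension. The bound is explicit, and it involves neither the smoothness of the potential nor the curvature of the boundary. For uniform targets in the plane we compute the Lyapunov exponent exactly, for every $J$. The formula shows that the sharp threshold in this class is $\|J\|=1$. It also shows that the average of the exponent over the reflection angle depends only on the area of the domain.

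## 1 Introduction

The goal of constrained sampling is to draw from a density

$$\pi(x)\propto e^{-f(x)},\qquad x\in\mathcal C,\tag{1.1}$$

on a convex body $\mathcal C\subset\mathbb R^d$. Projected Langevin Monte Carlo [BEL18] does this by discretizing a reversible diffusion with normal reflection. Without a constraint, anti-symmetric perturbations of the drift are a classical way to improve convergence [HHS05]. Du, Feng, Tu, Wang and Zhu [DFT+25] combined the two ideas in the *skew-reflected non-reversible Langevin dynamics* (SRNLD):

$$dX_t=-A\nabla f(X_t)\,dt+\sqrt2\,dW_t+A\nu(X_t)\,dL_t,\qquad A:=I+J,\quad J^\top=-J.\tag{1.2}$$

Here $\nu$ is the inner unit normal, and $L$ increases only on $\partial\mathcal C$. We take $J$ constant and absorb the length of $A\nu$ into $L$. They showed that (1.2) converges to $\pi$ at least as fast as the reversible dynamics. Large deviations are studied in [WTWZ25], and a penalized version in [ADW26].

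We study two solutions $X,Y$ driven by the same $W$, that is, the *synchronous coupling*. If $J=0$ and $\nabla^2f\succeq mI$, convexity gives $|X_t-Y_t|\le e^{-mt}|X_0-Y_0|$, as in [Tan79]. Much of the Wasserstein analysis of Langevin algorithms starts from this inequality.

For $J\neq0$, no constant weight can restore it. Let $P$ be symmetric positive definite. If $\langle X-Y,P(X-Y)\rangle$ never increases, then $\langle y-x,PA\nu(x)\rangle\ge0$ for all $x\in\partial\mathcal C$ and $y\in\mathcal C$. On a smooth body this makes every vector an eigenvector of $PA$, which forces $J=0$. The proof of [DFT+25, Proposition 2.16] does assert such monotonicity for $u^\top A^{-1}u$, but it differentiates this form as if $A^{-1}$ were symmetric. We do not use that proposition.

We therefore ask: *how much skew can a log-concave target tolerate before trajectories with the same noise stop merging?* Our results are the following.

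- **A universal amount is tolerated.** For $\|J\|<1/\sqrt3$ we obtain mean-square synchronization in every dimension, at a rate proportional to the reversible spectral gap. The reversible rate $2m$ is kept in full, up to and including $\|J\|=1/\sqrt3$ (Theorem 2.2).
- **The planar uniform case is solvable.** We give an exact formula for the Lyapunov exponent. When it is negative, it is the almost sure rate of synchronization. When it is positive, the copies stay apart on average (Theorem 2.7).
- **The critical angle in that case is $45^\circ$.** Every smooth, positively curved domain synchronizes if $\|J\|\le1$, and for each larger $\|J\|$ some such domain does not (Theorem 2.11). We also identify the domains on which skew has no effect on the exponent (Proposition 3.1).

The closest earlier work is that of Burdzy, Chen and Jones [BCJ06]. Following Cranston and Le Jan [CLJ90], they computed the exponent for *normal* reflection in the plane, using excursion theory. Our formula reduces to theirs at $J=0$, and our proof is different. Oblique reflection can amplify differences near a corner, as in the non-uniqueness theorem of [BB24] for the quadrant.

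For the noisy Hopf normal form, a specific planar system, small shear is known to give synchronization and large shear chaos [DELR18, CE23, Bax23]. General sufficient conditions assume contraction in a fixed norm [ADW26], or average a scalar bound on the Jacobian of the drift [FGS17, Mon26]. Both kinds of condition degenerate at a hard wall when $J\ne0$. We work with the full matrix equation for the second moment of the Jacobian instead.

Section 2.1 treats arbitrary dimension, Section 2.2 computes the planar exponent, and Section 2.3 locates the critical angle. Section 3 describes the dependence on the angle and gives examples.

## 2 Main Results

**Assumption 2.1.** The set $\mathcal C$ is compact and convex, with non-empty interior and $C^\infty$ boundary. The function $f\in C^\infty(\mathbb R^d)$ has bounded Hessian, and $\nabla^2f\succeq mI$ for some $m\ge0$. The matrix $J$ is constant and anti-symmetric, with operator norm $\|J\|$.

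We use the following known facts. Equation (1.2) has a pathwise unique strong solution $X^x_t$ from each $x\in\mathcal C$ [LS84, DI93]. The law $\pi$ is invariant. Uniformly in $x$, the density of $X_1^x$ is bounded and $\mathrm{Law}(X_t^x)\to\pi$ in total variation [DFT+25, Section 2.2].

Let $\lambda_0>0$ be the reversible spectral gap, that is, the best constant in $\lambda_0\operatorname{Var}_\pi(g)\le\int|\nabla g|^2d\pi$.

Fix a smooth function $r$ that is positive exactly on the interior of $\mathcal C$, and that equals the signed distance to $\partial\mathcal C$ near $\partial \mathcal C$ and outside $\mathcal C$. Call a stochastic integral against $W$ *regular* if its integrand is bounded by a constant. Since $\langle A\nu,\nu\rangle=1$, Itô's formula for $r(X_t)$ gives

$$L_t\le C(1+t)+\text{a regular martingale}.\tag{2.1}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line.

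### 2.1 Synchronization in every dimension

**Theorem 2.2.** *Let $\|J\|\le1/\sqrt3$, and put*

$$\gamma:=\max\Big\{2m,\ \frac{1-3\|J\|^2}{1+\|J\|^2}\,\lambda_0\Big\}.\tag{2.2}$$

*If $(X_0,Y_0)$ is independent of $W$ and both marginal laws are at most $M\pi$, then*

$$\mathbb E|X_t-Y_t|^2\le\frac{13Md}{\lambda_0}\,(1+\gamma t)\,e^{-\gamma t},\qquad t\ge0.$$

For arbitrary starting points, the theorem applies from time $1$ onward, with $M$ a bound on the density of $X_1^x$ relative to $\pi$.

We first prove two lemmas without the constraint. Let $U\in C^\infty(\mathbb R^d)$ have bounded Hessian $H\succeq mI$, and suppose that $\mu\propto e^{-U}$ is a probability measure with spectral gap $\lambda_\mu>0$. Define $\gamma_\mu$ by (2.2) with $\lambda_\mu$ in place of $\lambda_0$. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, using the Frobenius norm on matrices and tensors. Consider

$$dZ^x_t=-A\nabla U(Z^x_t)\,dt+\sqrt2\,dW_t,\qquad Z_0^x=x.\tag{2.3}$$

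Its generator $\mathcal L$ on $L^2(\mu)$ is the operator of the closed sectorial form $\int\langle A^\top\nabla g,\nabla h\rangle d\mu$ on $H^1(\mu)$. Indeed, for large parameter, the probabilistic resolvent of a test function is bounded and Lipschitz and solves the resolvent equation, so it agrees with the resolvent of the form.

The Jacobian $D_t=\nabla_xZ_t^x$ solves $\dot D_t=-AH(Z_t^x)D_t$. On fields $G$ of symmetric matrices, the Feynman–Kac semigroup $G\mapsto\mathbb E[D_t^\top G(Z^x_t)D_t]$ therefore has generator

$$\mathcal GG=\mathcal LG-HA^\top G-GAH,$$

a bounded perturbation of $\mathcal L$. The main step is to test this operator against $A^\top GA$.

**Lemma 2.3.** *If $\|J\|\le1/\sqrt3$, then every $G$ in the domain of $\mathcal G$ satisfies*

$$-\int\operatorname{tr}\big((\mathcal GG)\,A^\top GA\big)\,d\mu\ \ge\ \gamma_\mu\|A^\top G\|_\mu^2.\tag{2.4}$$

*Proof.* Put $V=A^\top G$. Since $A+A^\top=2I$,

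$$\operatorname{tr}\big((HA^\top G+GAH)A^\top GA\big)=\operatorname{tr}\big(HA^\top G(A^\top+A)GA\big)=2\operatorname{tr}(V^\top HV).$$

With $T_{kij}=\partial_kG_{ij}$, the term $-\mathcal LG$ contributes

$$\int\big\langle T,(A\otimes A^\top\otimes A^\top)T\big\rangle\,d\mu.$$

This tensor product is a normal matrix. Its eigenvalues have the form $(1+ia_1)(1+ia_2)(1+ia_3)$ with real $|a_j|\le\|J\|$, so their real parts satisfy

$$1-a_1a_2-a_1a_3-a_2a_3\ge1-3\|J\|^2.$$

Also $|\nabla V|^2\le(1+\|J\|^2)|T|^2$. Hence the left side of (2.4) is at least

$$\frac{1-3\|J\|^2}{1+\|J\|^2}\,\|\nabla V\|_\mu^2+2\int\operatorname{tr}(V^\top HV)\,d\mu.$$

This gives the constant $2m$. For the other constant in (2.2), it suffices to show that each column $v\in H^1(\mu)$ of $V$ satisfies

$$\mathcal Q(v):=\|\nabla v\|_\mu^2+\int\langle Hv,v\rangle\,d\mu\ \ge\ \lambda_\mu\|v\|_\mu^2.$$

Let $\nabla^*$ be the adjoint of $\nabla$ in $L^2(\mu)$. Integration by parts gives the Bochner–Weitzenböck identity

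$$\mathcal Q(v)=\|\nabla^*v\|_\mu^2+\tfrac12\|\nabla v-(\nabla v)^\top\|_\mu^2.$$

Solve $\nabla^*\nabla g=\nabla^*v$. Test functions form a core for $\nabla^*\nabla$ [BGL14], so the identity also shows that $\nabla g\in H^1(\mu)$. The field $w=v-\nabla g$ is orthogonal to all gradients, and in particular has mean zero. Therefore

$$\mathcal Q(v)=\|\nabla^*\nabla g\|_\mu^2+\mathcal Q(w)\ge\lambda_\mu\|\nabla g\|_\mu^2+\lambda_\mu\|w\|_\mu^2=\lambda_\mu\|v\|_\mu^2.\qquad\square$$

The pairing in (2.4) is not symmetric, so it does not directly give a Lyapunov functional. We use it to bound the resolvent on the real axis, and positivity then gives decay. Define

$$v_\mu(t):=\frac12\iint\mathbb E|Z_t^x-Z_t^y|^2\,\mu(dx)\mu(dy)=\mathbb E\operatorname{Var}_\mu(x\mapsto Z^x_t).$$

**Lemma 2.4.** *If $\|J\|\le1/\sqrt3$, then*

$$v_\mu(t)\le\frac{2e}{\sqrt3}\,\frac d{\lambda_\mu}\,(1+\gamma_\mu t)\,e^{-\gamma_\mu t}.$$

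*Proof.* Put $k(t)=\int\mathbb E|D_t|^2d\mu=\langle e^{t\mathcal G}I,I\rangle_\mu$. The Poincaré inequality gives $v_\mu\le k/\lambda_\mu$, and so $v_\mu(0)\le d/\lambda_\mu$.

The function $v_\mu$ is non-increasing. To see this, write $Z_{s+t}^x=\tilde Z_t(Z_s^x)$, where $\tilde Z$ is a copy of the flow that is independent of $Z_s$. Bound the variance by the mean squared distance to $\int\tilde Z_t\,d\mu$, and use the invariance of $\mu$. This gives $v_\mu(s+t)\le v_\mu(t)$. In particular the lemma holds if $\gamma_\mu=0$, so assume $\gamma_\mu>0$.

Because $A$ is normal, symmetric matrices $F,G$ satisfy

$$\operatorname{tr}(FA^\top GA)\le|A^\top F|\,|A^\top G|,\qquad\operatorname{tr}(GA^\top GA)=|G|^2-\operatorname{tr}(GJGJ)\ge0.$$

For real $z>-\gamma_\mu$, Lemma 2.3 therefore gives

$$\big(\gamma_\mu+\min\{z,0\}\big)\|A^\top G\|_\mu\le\|A^\top(z-\mathcal G)G\|_\mu.\tag{2.5}$$

Large $z$ belong to the resolvent set, and the norm of a resolvent blows up at the boundary of that set. So by (2.5) the resolvent set contains $(-\gamma_\mu,\infty)$.

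For large $z$, the Laplace transform of $k$ equals $\langle(z-\mathcal G)^{-1}I,I\rangle_\mu$, which is analytic near this whole interval. By Landau's theorem, the abscissa of convergence of the Laplace transform of a non-negative function is a singular point [Wid41, Chapter II]. Hence the transform converges, and the equality holds, for all $z>-\gamma_\mu$. Using (2.5), $|G|\le|A^\top G|$ and $|A|^2\le4d/3$, we get

$$\int_0^\infty e^{\beta s}k(s)\,ds\le\frac{2d}{\sqrt3\,(\gamma_\mu-\beta)},\qquad0\le\beta<\gamma_\mu.$$

By monotonicity,

$$e^{\beta t}v_\mu(t)\le v_\mu(0)+\beta\int_0^te^{\beta s}v_\mu(s)\,ds\le\frac{2d}{\sqrt3\,\lambda_\mu}\Big(1+\frac\beta{\gamma_\mu-\beta}\Big).$$

Choose $\beta$ so that $\beta/(\gamma_\mu-\beta)=\gamma_\mu t$. Then $\beta t\ge\gamma_\mu t-1$, and the claim follows. $\square$

No upper bound on $H$ appears in Lemma 2.4, so we can pass to a hard wall. Let $p$ be smooth and convex, zero on $(-\infty,0]$ and positive elsewhere, with $p''=1$ for large arguments. Put $U_n=f+n\,p(-r)$. Let $\mu_n$ and $Z^{n,x}$ be the corresponding measure and solution of (2.3).

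**Lemma 2.5.** *We have $\liminf_n\lambda_{\mu_n}\ge\lambda_0$. Moreover, $Z_t^{n,x}\to X^x_t$ in probability for all $x\in\mathcal C$ and $t\ge0$.*

*Proof.* The measures $\mu_n$ are log-concave, and $\int e^{|x|^2}d\mu_n$ is bounded for large $n$. By [Bob99], these two properties imply a uniform log-Sobolev inequality $\operatorname{Ent}_{\mu_n}(g^2)\le C\|\nabla g\|_{\mu_n}^2$. Let $\pi(g)=0$. Use the Poincaré inequality on $\mathcal C$ and the entropy inequality on its complement:

$$\|g\|_{\mu_n}^2\le\frac{\|\nabla g\|_{\mu_n}^2}{\lambda_0}+\frac{C\|\nabla g\|_{\mu_n}^2+\|g\|_{\mu_n}^2}{\log(1/\mu_n(\mathcal C^c))}.$$

Since $\mu_n(\mathcal C^c)\to0$, the first claim follows.

For the second claim we use a distance adapted to the reflection, in the spirit of [LS84]. Choose $\delta>0$ so that $r$ is the signed distance on $\{|r|\le3\delta\}$. On this set $\langle A\nabla r,\nabla r\rangle=1$, so the integral curve of $A\nabla r$ through $x$ meets $\partial\mathcal C$ at a point $\varpi(x)$ that depends smoothly on $x$. Put

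$$\Xi(x)=\big(\eta_1(r)\varpi(x),\ \eta_2(r)x,\ r\big).$$

The smooth cutoff $\eta_1$ is $1$ below $2\delta$ and $0$ above $5\delta/2$, while $\eta_2$ is $0$ below $\delta$ and $1$ above $2\delta$. The map $\Xi$ is an injective immersion of the compact set $\{r\ge-\delta\}$, hence bi-Lipschitz there. On $\{|r|\le\delta\}$, its first two components are constant along $A\nabla r$.

Fix $\eta\in(0,\delta)$, write $Z=Z^{n,x}$, and let $T_n$ be the first time that $r(Z)=-\eta$. Before $T_n$, the process $N=|\Xi(X)-\Xi(Z)|^2$ satisfies

$$dN\le CN\,dt+2\big(r(X)-r(Z)\big)\big(dL-np'(-r(Z))\,dt\big)+d(\text{martingale}),$$

with $C$ independent of $n$ and $\eta$. The middle term is at most $2\eta\,dL$. Hence $\mathbb EN_{t\wedge T_n}\le2\eta e^{Ct}\,\mathbb EL_t$.

While $r(Z)\in[-\eta,-\eta/2]$, its martingale part is regular and its drift is at least $np'(\eta/2)-C$. The probability of crossing this interval downward by time $t$ thus tends to zero, so $\mathbb P(T_n\le t)\to0$. Finally let $\eta\to0$. $\square$

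*Proof of Theorem 2.2.* Let $\bar X_t=\int X^x_t\,\pi(dx)$. We have $\mu_n\ge\mu_n(\mathcal C)\pi$ and $\mu_n(\mathcal C)\to1$. Lemmas 2.4 and 2.5 and Fatou's lemma give

$$\int\mathbb E|X_t^x-\bar X_t|^2\,\pi(dx)\le\frac{2e}{\sqrt3}\,\frac d{\lambda_0}\,(1+\gamma t)e^{-\gamma t}.$$

Now use $|X_t-Y_t|^2\le2|X_t-\bar X_t|^2+2|Y_t-\bar X_t|^2$, the bound on the initial marginals, and $8e/\sqrt3<13$. $\square$

### 2.2 The Lyapunov exponent in the plane

**Assumption 2.6.** In addition to Assumption 2.1, $d=2$, $f=0$, and the curvature $\kappa$ of $\partial\mathcal C$ is everywhere positive.

From now on the target is uniform, and $\pi$ denotes the number. Identify $\mathbb R^2$ with $\mathbb C$. Then $A=1+ia$ and $\|J\|=|a|$, and the reflection makes the angle $\alpha=\arctan a$ with the normal. Let $\tau$ be the counterclockwise unit tangent, so that $\nu=i\tau$.

Let $\psi$ map the unit disc conformally onto the interior of $\mathcal C$, and let $\theta(s)$ be a continuous argument of $\tau(\psi(e^{is}))$. On $[0,2\pi]^2$ put

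$$\phi=\theta(s')-\theta(s),\qquad d\omega=\frac{ds\,ds'}{4\pi\sin^2((s-s')/2)}.$$

With $|\mathcal C|$ the area, define

$$\Lambda(a):=\frac1{|\mathcal C|}\Big(-2\pi+\frac12\iint\log\big|\cos^2\phi-a^2\sin^2\phi\big|\,d\omega\Big).\tag{2.6}$$

The integral converges absolutely, because $\theta$ is smooth and $\theta'>0$.

**Theorem 2.7.** *Under Assumption 2.6, let $X$ and $Y$ start at distinct points. Almost surely they never meet, and the following statements hold.*

1. *If $\Lambda(a)<0$, then $\displaystyle\lim_{t\to\infty}\frac1t\log|X_t-Y_t|=\Lambda(a)$.*
2. *If $\Lambda(a)>0$, then $\displaystyle\liminf_{t\to\infty}\frac1t\int_0^t|X_s-Y_s|\,ds\ge c$, where $c>0$ depends only on $\mathcal C$ and $a$.*

The proof adds correctors to the logarithm of a distance, as is customary for smooth flows [BS88]. The difficulty is to find a distance that the reflection leaves unchanged and whose logarithm has bounded drift. We build it from the Schwarz function of the boundary.

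By Borel's lemma, there is $S\in C^\infty(\mathbb C)$ with $S(x)=\bar x$ on $\partial\mathcal C$ and with $\bar\partial S$ vanishing there to infinite order. Differentiating along the boundary gives $\partial S=\bar\tau^2$ and $\tau\,\partial^2S=-2i\kappa\bar\tau^2$. Hence

$$\partial S=\bar\tau^2\big(1+2\kappa r+O(r^2)\big),\tag{2.7}$$

where $\tau$ and $\kappa$ are evaluated at the nearest boundary point. Define

$$\Psi(x)=\Big(\tfrac12\big(\bar AS(x)+A\bar x\big),\ e^{-1/r(x)},\ e^{-1/r(x)}x\Big),$$

with the last two components extended by zero. On $\partial\mathcal C$,

$$\Psi=(\bar x,0,0),\qquad D\Psi\,v=\big(\bar\tau\operatorname{Re}(\bar A\bar\tau v),0,0\big).\tag{2.8}$$

In particular, $D\Psi\,A\nu=0$.

Let $\mathcal K$ be the compact set of triples $(x,v,h)$ with $|v|=1$, $h\ge0$ and $x,\,x+hv\in\mathcal C$. On $\mathcal K$ define the difference quotients

$$z=\frac{\Psi(x+hv)-\Psi(x)}h,\qquad w=\frac{r(x+hv)-r(x)}h,\qquad\sigma=\frac{S(x+hv)-S(x)}h,$$

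which are smooth up to $h=0$. For $\varepsilon\in[0,1]$ put

$$F_\varepsilon=\tfrac12\log\big(|z|^2+\varepsilon^2w^2\big),\qquad K_\varepsilon=\Delta_xF_\varepsilon,\qquad\rho=r(x)+h.$$

Call a function *flat* if it and all its derivatives are $O(\rho^k)$ as $\rho\to0$, for every $k$. Constants below may depend on $\varepsilon$.

**Lemma 2.8.** *On $\mathcal K$ we have $|z|^2+w^2\ge c$ and $|z|\ge c\rho$. Where $|z|$ is small enough, $|\sigma|\ge1+c\rho$. Each $K_\varepsilon$, including $K_0$, extends smoothly to $\mathcal K$.*

*Proof.* The map $\Psi$ is injective on $\mathcal C$ and is an immersion in the interior, so $z\ne0$ when $\rho>0$. When $\rho=0$, (2.8) shows that $z$ and $w=\langle v,\nu\rangle$ do not vanish together. Compactness gives the first bound.

If $|z|$ is small, then $\rho$ is small and $|w|\ge c$. So one of $r(x)$ and $r(x+hv)$ is at least $ch$, and the midpoint $x'=x+hv/2$ satisfies $r(x')\ge c\rho$. By (2.7),

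$$|\sigma|=|\partial S(x')|+O(\rho^2)\ge1+c\rho.$$

Since $z_1=\frac12(\bar A\sigma+A\bar v)$, we get $|z|\ge c\rho$. This bound is trivial where $|z|$ is not small.

For $\varepsilon>0$, smoothness of $K_\varepsilon$ follows from the first bound. For $\varepsilon=0$, note that $z_2$, $z_3$ and $\bar\partial_xz_1$ are flat, and that $|z_1|\ge c\rho$ for small $\rho$. Thus $F_0-\log|z_1|$ is flat, and so is

$$\Delta_x\log|z_1|=4\operatorname{Re}\partial_x\big(\bar\partial_xz_1/z_1\big).$$

Hence $K_0$ is flat. $\square$

Let $R_\varepsilon(x,v)$ solve $\Delta_xR_\varepsilon=-K_\varepsilon(x,v,0)$ with zero boundary values. It is smooth in $(x,v)$ and even in $v$. For $x\in\partial\mathcal C$ put

$$b_\varepsilon(x)=\partial_\nu R_\varepsilon(x,v)\big|_{v=\tau(x)},\qquad\Lambda_\varepsilon=\frac1{|\mathcal C|}\int_{\partial\mathcal C}b_\varepsilon.$$

**Lemma 2.9.** *We have $\Lambda_0=\Lambda(a)$, and $\Lambda_\varepsilon\to\Lambda_0$ as $\varepsilon\downarrow0$.*

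*Proof.* Fix $x=\psi(e^{is})$ and $v=\tau(x)$. The function $F_\varepsilon(\cdot,v,0)+R_\varepsilon(\cdot,v)$ is harmonic. By (2.8), its boundary value at $\psi(e^{is'})$ is

$$g_\varepsilon(\phi)=\tfrac12\log\big((\cos\phi-a\sin\phi)^2+\varepsilon^2\sin^2\phi\big).$$

It is the Poisson integral of these values, even for $\varepsilon=0$. In that case it is bounded above, and continuous up to the boundary except at two points. Its Herglotz measure has no atoms at these points, because it is bounded below by $\log r-C$.

By (2.7), $\partial_\nu F_\varepsilon(x,v,0)=\kappa(x)\operatorname{Re}\bar A=\kappa(x)$. Differentiating the Poisson integral at $x$, where $g_\varepsilon=0$, gives

$$|\psi'(e^{is})|\,\big(b_\varepsilon(x)+\kappa(x)\big)=\mathrm{p.v.}\!\int\frac{g_\varepsilon(\phi)\,ds'}{4\pi\sin^2((s-s')/2)}.$$

Integrate in $s$ and symmetrize in $(s,s')$. Since $\int_{\partial\mathcal C}\kappa=2\pi$,

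$$|\mathcal C|\Lambda_\varepsilon=-2\pi+\frac12\iint\big(g_\varepsilon(\phi)+g_\varepsilon(-\phi)\big)\,d\omega.$$

For $\varepsilon=0$ this is (2.6). Monotone convergence gives the limit. $\square$

We now turn to the coupled process. The difference $u=Y-X$ has finite variation. Up to the first meeting time, put

$$\ell=L^X+L^Y,\qquad Q_t=\int_0^t\frac{r(X)+r(Y)}{|u|^2}\,d\ell,\qquad\Gamma_t=t+\ell_t+Q_t,$$

and evaluate functions on $\mathcal K$ at $(X,u/|u|,|u|)$. Let

$$N_\varepsilon=|\Psi(Y)-\Psi(X)|^2+\varepsilon^2\big(r(Y)-r(X)\big)^2=|u|^2e^{2F_\varepsilon}.$$

On the boundary, $D\Psi\,A\nu=0$ and $Dr\,A\nu=1$. So Itô's formula gives

$$\tfrac12\,d\log N_\varepsilon=dM^\varepsilon+K_\varepsilon\,dt-\varepsilon^2e^{-2F_\varepsilon}dQ,\qquad dM^\varepsilon=\sqrt2\,\langle\nabla_xF_\varepsilon,dW\rangle.\tag{2.9}$$

The martingale $M^\varepsilon$ is regular for $\varepsilon>0$. The integrand of $M^0$ is unbounded, and the next lemma controls it by a harmonic conjugate.

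**Lemma 2.10.** *Almost surely $X$ and $Y$ never meet, $M^0_t=o(t)$, and $\limsup_t\Gamma_t/t\le C$ for a deterministic $C$.*

*Proof.* At a finite meeting time, (2.9) would force $M^0\to-\infty$. This is impossible for a time-changed Brownian motion.

Compare (2.9) for $\varepsilon=1$ and $\varepsilon=0$. Since $N_1\ge N_0$,

$$Q_t\le Ct+C|M^0_t|+o(t).\tag{2.10}$$

Where $|z|$ is small and $h>0$, Lemma 2.8 lets us write

$$z_1=\tfrac12\bar A\sigma\,(1+\zeta),\qquad\zeta=\frac{A\bar v}{\bar A\sigma},\qquad|\zeta|<1.$$

Thus $\vartheta=\arg(1+\zeta)$ is single-valued and bounded. The function $\bar\partial_x\log(1+\zeta)$ is flat, and $F_0-\log|1+\zeta|$ has bounded $x$-gradient. Consequently

$$\Delta_x\vartheta=O(1),\qquad|\nabla_x\vartheta|=|\nabla_xF_0|+O(1).$$

Let $\Theta=\chi(|z|)\vartheta^2$, where $\chi$ is a smooth cutoff with small support that equals $1$ near zero. All the derivatives involved are bounded away from $z=0$. Hence, whenever $h>0$,

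$$\Delta_x\Theta\ge|\nabla_xF_0|^2-C,\qquad|\nabla_x\Theta|\le C\big(1+|\nabla_xF_0|\big).$$

Reflection does not move $\Psi(Y)-\Psi(X)$. It therefore acts on $\Theta$ only through $|u|$ and $\arg(S(Y)-S(X))$, and contributes $O(d\ell/|u|)$. On the support of the cutoff we have $r(X)+r(Y)\ge|w||u|\ge c|u|$, so this contribution is $O(dQ)$. Itô's formula for the bounded function $\Theta$ now gives

$$\langle M^0\rangle_t\le C(1+t+Q_t)+M'_t,\qquad\langle M'\rangle_t\le C\big(t+\langle M^0\rangle_t\big),$$

for a local martingale $M'$.

Every continuous local martingale $M$ satisfies $M_t=o(t+\langle M\rangle_t)$ almost surely. Together with (2.10), this yields $\langle M^0\rangle_t=O(t)$, and then $M^0_t=o(t)$. The bound on $\Gamma$ follows from (2.1) and (2.10). $\square$

*Proof of Theorem 2.7.* Let $q_\varepsilon$ be a smooth solution of

$$\Delta q_\varepsilon=\Lambda_\varepsilon\ \text{ in }\mathcal C,\qquad\partial_{A\nu}q_\varepsilon=-b_\varepsilon\ \text{ on }\partial\mathcal C.$$

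It exists by Lax–Milgram and elliptic regularity, since the definition of $\Lambda_\varepsilon$ is exactly the compatibility condition. With $v=u/|u|$, put

$$V_\varepsilon=\tfrac12\log N_\varepsilon+R_\varepsilon(X,v)+q_\varepsilon(X).$$

Three errors appear in Itô's formula for $V_\varepsilon$.

- The drift error is $K_\varepsilon(X,v,|u|)-K_\varepsilon(X,v,0)=O(|u|)$.
- Since $R_\varepsilon$ vanishes on the boundary, the motion of $v$ contributes $O(r(X)/|u|)\,d\ell$.
- When $X\in\partial\mathcal C$, we have $\partial_{A\nu}R_\varepsilon=\partial_\nu R_\varepsilon$. By evenness in $v$, this differs from $b_\varepsilon(X)$ by $O(|\langle v,\nu\rangle|)=O(r(Y)/|u|+|u|)$.

Hence, for a regular martingale $\tilde M^\varepsilon$,

$$dV_\varepsilon=\Lambda_\varepsilon\,dt+dM^\varepsilon+d\tilde M^\varepsilon-\varepsilon^2e^{-2F_\varepsilon}dQ+O(|u|)\,d\Gamma.\tag{2.11}$$

*Part 1.* Choose $\varepsilon>0$ with $\Lambda_\varepsilon<0$. Then $V_\varepsilon=\log|u|+O(1)$. While $|u|$ stays below a small constant, the negative $dQ$ term in (2.11) absorbs the $dQ$ part of the error. By (2.1), during this period

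$$\log|u_t|\le\log|u_0|+C+\tfrac12\Lambda_\varepsilon t+\text{a regular martingale}.$$

By the exponential martingale inequality, there is $\delta>0$ such that $\mathbb P(u_t\to0)\ge1/2$ whenever $|u_0|\le\delta$.

To reach this region, consider (1.2) with $f(x)=n\operatorname{Re}x$. For large $n$, its invariant law concentrates at the unique leftmost point of $\mathcal C$. By uniform ergodicity, there is $T$ such that its synchronous coupling has $|u_T|\le\delta$ with probability at least $1/2$, from every pair of starting points.

This equation differs from ours by a fixed Cameron–Martin shift of $W$ on $[0,T]$. By Cauchy–Schwarz, $\mathbb P(|u_T|\le\delta)\ge c$ for $f=0$ as well. So $\mathbb P(u_t\to0)\ge c/2$ from every starting pair. The Markov property and Lévy's zero–one law give $u_t\to0$ almost surely.

By Lemma 2.10, the martingales and the error in (2.11) now integrate to $o(t)$, for every $\varepsilon\ge0$. For $\varepsilon>0$ this gives $\limsup_t t^{-1}\log|u_t|\le\Lambda_\varepsilon$. For $\varepsilon=0$, since $N_0\le C|u|^2$, it gives $\liminf_t t^{-1}\log|u_t|\ge\Lambda_0$. Lemma 2.9 completes Part 1.

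*Part 2.* Since $V_0$ is bounded above, (2.11) and Lemma 2.10 give

$$\liminf_{t\to\infty}\frac1t\int_0^t|u|\,d\Gamma\ge c\,\Lambda(a)>0.\tag{2.12}$$

It remains to replace $d\Gamma$ by $ds$. Let $\eta\in(0,1)$. We have $|u|\le\eta+|u|^2/\eta$, and $r(X)+r(Y)\le C|u|$ on the support of $d\ell$. Therefore

$$|u|\,dQ\le\eta\,dQ+C\eta^{-1}|u|\,d\ell.$$

Put $\tilde r=\eta^2(1-e^{-r/\eta^2})$. Itô's formula for $|u|\,(\tilde r(X)+\tilde r(Y))$ gives

$$\int_0^t|u|\,d\ell\le C\eta^{-2}\int_0^t|u_s|\,ds+C\eta^2\ell_t+o(t).$$

Combining the two estimates,

$$\int_0^t|u|\,d\Gamma\le C\eta^{-3}\int_0^t|u_s|\,ds+C\eta\,\Gamma_t+o(t).$$

For small $\eta$, Lemma 2.10 and (2.12) give the claim. $\square$

### 2.3 The critical angle

**Theorem 2.11.** *If $|a|\le1$, then $\Lambda(a)\le-2\pi/|\mathcal C|$ for every domain satisfying Assumption 2.6. If $|a|>1$, then $\Lambda(a)>0$ for some such domain.*

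*Proof.* Put $g(\phi)=\log|\cos^2\phi-a^2\sin^2\phi|$. If $|a|\le1$, then $g\le0$, which proves the first claim.

Let $|a|>1$. Every smooth $\theta$ with $\theta'>0$ and $\theta(s+2\pi)=\theta(s)+2\pi$ comes from an admissible domain. Indeed, take $\log\psi'$ holomorphic in the disc, with imaginary part $\theta(s)-s-\pi/2$ at $e^{is}$. The closed curve $\psi(e^{is})$ has tangent angle $\theta(s)$, so it is simple and positively curved. By the argument principle, $\psi$ maps the disc conformally onto its interior. It is therefore enough to make $\iint g(\phi)\,d\omega$ large.

Let $\beta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $\pi/2$ on $[1,\infty)$, with $\beta'>0$ in between. Consider the rounded square

$$\theta_\delta(s)=\frac{k\pi}2+\beta\Big(\frac{s-k\pi/2}\delta\Big),\qquad\Big|s-\frac{k\pi}2\Big|\le\frac\pi4,\quad k\in\mathbb Z.$$

Suppose first that $s$ and $s'$ both lie outside the four transition arcs. Then $g(\phi)=0$ for equal or opposite sides, and $g(\phi)=\log a^2>0$ for adjacent sides. These pairs contribute at least $c\log(1/\delta)$.

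Now let $s$ lie in a transition arc, say $|s|\le\delta$. After rescaling, the pairs with $|s'|\le\pi/4$ contribute in absolute value at most

$$C\int_{-1}^1\int_{\mathbb R}\frac{|g(\beta(s')-\beta(s))|}{(s-s')^2}\,ds'\,ds.$$

This integral is finite. Near zero, $g(\phi)=O(\phi^2)$. The logarithmic singularities of $g$ are not multiples of $\pi/2$, so they are regular values of $(s,s')\mapsto\phi$. For the same reason, the remaining values of $s'$ contribute $O(\delta)$.

Thus $\iint g(\phi)\,d\omega\to\infty$ as $\delta\to0$. Fix a small $\delta$, and replace $\theta_\delta(s)$ by $(1-\eta)\theta_\delta(s)+\eta s$, which has positive derivative. The integral is continuous at $\eta=0$, because the integrand stays bounded near the diagonal and the singular levels are regular. A small $\eta>0$ gives the required domain. $\square$

**Remark 2.12.** In any dimension, a matrix $J$ with $\|J\|>1$ has an invariant plane on which $|a|>1$. Take the product of the domain above with a ball in the orthogonal complement. Equation (1.2) with $f=0$ splits into two independent equations, and the copies do not merge. Convergence in law is unaffected: each copy still becomes uniformly distributed.

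## 3 Dependence on the Angle and Examples

We keep Assumption 2.6. Let $c_{n,j}$ be the Fourier coefficients of $e^{2in\theta(s)}$, and put

$$E_n=\sum_{j\ge1}j\,|c_{n,-j}|^2\ge0.$$

**Proposition 3.1.** *For $|\alpha|<\pi/2$,*

$$\Lambda(\tan\alpha)=\frac{4\pi}{|\mathcal C|}\Big(-1+\sum_{n\ge1}\frac{(-1)^nE_n}n\cos2n\alpha\Big),\tag{3.1}$$

*and the series converges absolutely. In particular, the mean of the exponent over $\alpha$ is $-4\pi/|\mathcal C|$. The exponent is independent of $\alpha$ if and only if $\mathcal C$ is a disc or is similar to an Angenent oval*

$$\{(x_1,x_2):\ |x_2|<\pi/2,\ \cos x_2\ge b\cosh x_1\},\qquad0<b<1.$$

*Proof.* Use the tangent angles $\theta_1=\theta(s)$ and $\theta_2=\theta(s')$ as variables. Then $\omega$ has density

$$\frac1{4\pi\sin^2(\phi/2)}+k(\theta_1,\theta_2),\qquad k=\frac1\pi\,\partial_{\theta_1}\partial_{\theta_2}\log\left|\frac{e^{is}-e^{is'}}{e^{i\theta_1}-e^{i\theta_2}}\right|.$$

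The kernel $k$ is smooth and symmetric on the torus, and its integral is zero.

We have $g_0(\phi)=\log|\cos(\phi+\alpha)/\cos\alpha|$. Its principal value integral in $\phi$ against the first kernel is the inner normal derivative of $\log|1+e^{2i\alpha}\xi^2|$ at the point $\xi=1$ of the unit circle. This derivative equals $-1$. Hence

$$|\mathcal C|\,\Lambda(\tan\alpha)=-4\pi+\iint k\,\log|2\cos(\phi+\alpha)|\,d\theta_1d\theta_2.$$

Douglas' formula for the Dirichlet integral, and the formula for the winding number, give

$$\iint(1-\cos2n\phi)\,d\omega=2\pi\sum_j|j|\,|c_{n,j}|^2,\qquad\sum_jj\,|c_{n,j}|^2=2n.$$

The first kernel contributes $4\pi n$ to the integral on the left, so $\iint k\cos2n\phi=-4\pi E_n$. Since $k$ is smooth, $E_n$ decays rapidly. Inserting $\log|2\cos x|=\sum_{n\ge1}(-1)^{n+1}n^{-1}\cos2nx$ proves (3.1).

The exponent is constant exactly when all $E_n$ vanish, that is, when $e^{2i\theta}$ extends holomorphically to the disc. Such an extension is a Blaschke product of degree two. On the circle it is a constant multiple of $\xi^2\bar P/P$, where $P(\xi)=(1-p_1\xi)(1-p_2\xi)$ and $|p_1|,|p_2|<1$.

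On the other hand, $e^{2i\theta}=-\xi^2\psi'/\overline{\psi'}$. So the condition says that $P\psi'$ has constant argument on the circle, or equivalently that $\psi'$ is a constant multiple of $1/P$. If $p_1=p_2$, then $\psi$ is a Möbius map and $\mathcal C$ is a disc. Otherwise $\psi$ is an affine function of $\log\frac{1-p_1\xi}{1-p_2\xi}$. Then $\mathcal C$ is similar to the logarithm of a closed disc that avoids $0$, and these sets are the stated ovals. $\square$

For example, on the unit disc $t^{-1}\log|X_t-Y_t|\to-4$ for every $a$, however large. On any admissible domain, (3.1) gives

$$\sup_a\Lambda(a)=\lim_{|a|\to\infty}\Lambda(a)=\frac{4\pi}{|\mathcal C|}\Big(\sum_{n\ge1}\frac{E_n}n-1\Big).$$

Thus every constant skew synchronizes if $\sum E_n/n<1$, and every sufficiently strong skew fails to synchronize if $\sum E_n/n>1$. The identity for the mean over $\alpha$ resembles the Herman–Avila–Bochi formula for rotated matrix products [AB02].

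## 4 Conclusion

Skew reflection destroys pathwise contraction as soon as $J\neq0$. Synchronization survives for all $\|J\|<1/\sqrt3$, whatever the dimension and the conditioning of the log-concave target. For uniform planar targets, it is governed by the explicit exponent (2.6), and it holds on every smooth, positively curved domain exactly when $\|J\|\le1$.

The best constant valid for all log-concave targets in all dimensions therefore lies in $[1/\sqrt3,1]$. We have not determined it. We have also not treated the borderline case $\Lambda(a)=0$, state-dependent $J$, or the discretized algorithm.
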